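\documentclass[12pt, a4paper, reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[colorlinks=true, linkcolor=blue, urlcolor=blue, citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mincut}{\operatorname{mincut}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ord}{\operatorname{Ord}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\nc}{\leq_{\mathrm{nc}}}
\newcommand{\down}{{\downarrow}}
\newcommand{\one}{\mathbf{1}}

\title[A short proof for the min-cut partial order]{The canonical partial ordering of a connected network:\\ a short proof and its use for random tensor networks}
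\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Hu and Nechita showed that, in a finite connected undirected network with positive capacities, every \emph{max-flow} orders the vertices in the same way as the family of \emph{min-cuts} does. We give a short proof of this theorem from the definitions. It writes the conservation law for every set of vertices, and not only for the sets that separate the source from the sink. It does not assume the max-flow min-cut theorem, the lattice property of min-cuts or the Picard--Queyranne theorem. A permutation-valued form of the same identity shows, with no decomposition into paths, that \emph{order morphisms} give the dominant terms in the moments of a Gaussian random tensor network on such a graph. From this we recover the finite correction to the R\'enyi entropies of integer order $n\geq2$ and, in the series-parallel case, its description by a graph-dependent measure.
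\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

Flows and cuts give two descriptions of the bottleneck of a network. By the theorem of Ford and Fulkerson \cite{FF56}, the largest value of a flow from a source to a sink equals the smallest capacity of a cut between them. Neither optimizer need be unique, so one may ask how much a single max-flow tells us about the whole family of min-cuts.

This question also arises in quantum information. To leading order, the entanglement entropy of a random tensor network is proportional to the capacity of a min-cut \cite{Hay16}. Fitter, Loulidi and Nechita \cite{FLN24} expressed the next term through a partial order built from a chosen max-flow. Hu and Nechita \cite{HN25} then identified this order with one defined by the min-cuts alone, so that the choice does not matter. The purpose of this paper is to give a simpler proof of their theorem, and then of its two applications.

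We use the following notation. A \emph{flow network} $(G,c,s,t)$ is a finite undirected graph $G=(V,E)$ with real capacities $c_e>0$ and two distinct vertices $s$ and $t$. Parallel edges are allowed. Loops play no role and are discarded. We write $c(x,y)$ for the total capacity of the edges between $x$ and $y$, which is $0$ if there are none, and $\one_S$ for the indicator function of $S\subseteq V$.

The main theorem is the following \cite[Theorem 2.6]{HN25}.

\begin{theorem*}[Informal]
In a connected flow network, the order $\leq_f$ induced by any max-flow $f$ equals the canonical order $\leq_{\mincut}$ induced by the min-cuts.
\end{theorem*}

Connectivity is tacit in \cite{HN25}. Nothing is lost by assuming it, since the conclusion fails for every disconnected network (Remark~\ref{rem:connected}).

The closest earlier result is that of Picard and Queyranne \cite{PQ80}: among the sets that contain $s$ and avoid $t$, the min-cuts are those closed in the residual graph of a max-flow. A short derivation from the max-flow min-cut theorem is given in \cite[Theorem 4.1]{Lu24}. For undirected graphs, the resulting acyclic graph is familiar in the algorithms literature as the \emph{strip} of Dinitz and Vainshtein \cite{DV94}; see \cite[Lemma 19]{BP25} and \cite[Section 3.1]{BBR25}. The shortest earlier route to the main theorem that we know has four steps:
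\begin{enumerate}
\item prove the max-flow min-cut theorem;
\item deduce the Picard--Queyranne theorem;
\item show that $s$ is a least and $t$ a greatest element for $\leq_f$;
\item identify the vertices below a given $y$, separating the cases $t\leq_f y$ and $t\nleq_f y$.
\end{enumerate}
The proof in \cite{HN25} follows this route, quoting (1), and also uses the stability of min-cuts under intersection.

Steps (3) and (4) are needed because step (2) speaks only of sets that already separate $s$ from $t$. We compute the unused capacity leaving an \emph{arbitrary} non-empty proper set. In a connected undirected network, its vanishing forces the set to contain $s$, to avoid $t$ and to have minimal capacity, all at once. The four steps thus become one. The ingredients, namely the flow across a cut and an augmenting path, are those of Ford and Fulkerson, and the use of closed sets is due to Picard and Queyranne. Our contribution is this shortcut, which makes the entire proof about as long as the textbook proof of step (1) alone.

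The same computation gives the first application \cite[Theorem 3.2]{HN25}.

\begin{theorem*}[Informal]
Consider the Gaussian random tensor network on a connected flow network, with bond dimensions $D_e=r_eD^{c_e}$ for fixed $r_e>0$. For each integer $n\geq2$, its R\'enyi entropy satisfies
\[
\mathsf H_n=\mincut(G)\log D-\frac{\log m_n}{n-1}+o(1)\qquad(D\to\infty)
\]
in mean and in probability. Here $m_n$ is a weighted count of the order morphisms from $(V,\leq_{\mincut})$ to $(\mathcal S_n,\nc)$ that send $s$ to $\id$ and $t$ to $(1\cdots n)$.
\end{theorem*}

The core of this statement is the determination of the ground states of a spin model. Earlier arguments split a flow into paths, apply the triangle inequality along each path, and treat the remaining edges separately \cite{CNZ10, Hay16, FLN24, HN25}. We replace them by one identity, \eqref{eq:spin}, which writes the excess energy as a sum of products of two non-negative factors. The first factor defines $\leq_f$ and the second defines $\nc$. This is an instance of complementary slackness, in the spirit of bit threads \cite{FH17}; compare \cite[Section 5]{Lu24} for real-valued labels. The length of a permutation also serves as a height function in \cite[Appendix A.3]{AFLR26}, where its level sets give lower bounds on the energy.

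The second application is \cite[Theorem 4.5]{HN25}, which extends a result of \cite{FLN24}.

\begin{theorem*}[Informal]
If, in addition, the quotient graph of $\leq_{\mincut}$ is series-parallel, then the numbers $m_n$ are, after rescaling, the moments of an explicit graph-dependent measure. When all $r_e=1$, it is enough that the Hasse diagram be series-parallel.
\end{theorem*}

For this last statement we keep the induction of \cite{FLN24, HN25} and shorten its series step by using the Fourier transform of Nica and Speicher \cite{NS97}.

Section~\ref{sec:orders} contains the complete proof of the main theorem and relies on no outside result. Section~\ref{sec:rtn} treats random tensor networks, and Section~\ref{sec:measures} the series-parallel case. Appendix~\ref{app:free} states the facts from free probability used in Section~\ref{sec:measures}.

\section{Partial orders on the vertices of a network}\label{sec:orders}

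We first recall the two orders from \cite{HN25}. Both are reflexive and transitive relations on $V$. They become partial orders once we identify vertices that precede each other.

\subsection{Maximum flows}

\begin{definition}
A \emph{flow} of \emph{value} $|f|\in\mathbb R$ is a map $f:V\times V\to\mathbb R$ such that $f(x,y)=-f(y,x)$ and $f(x,y)\leq c(x,y)$ for all $x,y$, and
\begin{equation}\label{eq:conservation}
\sum_{y\in V}f(x,y)=|f|\,\bigl(\one_{\{s\}}(x)-\one_{\{t\}}(x)\bigr)\qquad\text{for all }x\in V.
\end{equation}
A \emph{max-flow} is a flow of largest value.
\end{definition}

Max-flows exist by compactness. Their value is non-negative, because $0$ is a flow.

\begin{definition}
Write $x\,R_f\,y$ if $c(x,y)+f(x,y)>0$, or equivalently if $f(y,x)<c(y,x)$. The order $\leq_f$ is the reflexive and transitive closure of $R_f$. A set $S\subseteq V$ is \emph{closed} if $y\in S$ and $x\,R_f\,y$ imply $x\in S$.
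\end{definition}

Thus $S$ is closed exactly when $f=c$ on all pairs leaving $S$. The smallest closed set containing $y$ is $\down y\coloneqq\{x: x\leq_f y\}$.

\subsection{Minimum cuts}

\begin{definition}
The \emph{capacity} of $S\subseteq V$ is $c(S)\coloneqq\sum_{x\in S,\,y\notin S}c(x,y)$. An \emph{$s$--$t$ cut} is a set $S$ with $s\in S$ and $t\notin S$. A \emph{min-cut} is an $s$--$t$ cut of least capacity, and this capacity is denoted by $\mincut(G)$.
\end{definition}

\begin{definition}
Let $S_y$ be the intersection of the min-cuts containing $y$, the empty intersection being $V$. The \emph{canonical order} is given by $x\leq_{\mincut}y$ if $S_x\subseteq S_y$.
\end{definition}

\subsection{The max-flow min-cut theorem for partial orders}

\begin{theorem}\label{thm:main}
Let $f$ be a max-flow in a connected flow network. Then $|f|=\mincut(G)$, and for all $x,y\in V$,
\[
x\leq_f y\iff x\leq_{\mincut}y.
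\]
In particular, $\leq_f$ is the same for all max-flows.
\end{theorem}

\begin{proof}
Let $S$ be any non-empty proper subset of $V$. Sum \eqref{eq:conservation} over $x\in S$. The terms with $y\in S$ cancel by skew symmetry, so
\begin{equation}\label{eq:slack}
\sum_{x\in S,\ y\notin S}\bigl(c(x,y)-f(x,y)\bigr)=c(S)-|f|\,\bigl(\one_S(s)-\one_S(t)\bigr).
\end{equation}
The left side is non-negative, and it vanishes exactly when $S$ is closed. Since $c(S)>0$ by connectivity and $|f|\geq0$, the right side vanishes exactly when $s\in S$, $t\notin S$ and $c(S)=|f|$. So no $s$--$t$ cut has capacity below $|f|$, and the non-empty proper closed sets are the $s$--$t$ cuts of capacity $|f|$.

One such set is $\down s$: if it contained $t$, there would be a path from $s$ to $t$ along which $f<c$, and sending a little more flow along it would increase $|f|$. Hence $|f|=\mincut(G)$, and \emph{the non-empty proper closed sets are the min-cuts}. Intersecting $V$ with those that contain $y$ gives $\down y=S_y$. Finally, $x\leq_f y$ is equivalent to $\down x\subseteq\down y$.
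\end{proof}

\begin{remark}\label{rem:connected}
By definition, $s\leq_{\mincut}x\leq_{\mincut}t$ for every vertex $x$ of any network. On the other hand, $\leq_f$ never relates vertices in different components. The two orders therefore differ whenever $G$ is disconnected.
\end{remark}

\begin{remark}\label{rem:example}
The relations $s\leq_f x\leq_f t$ are here a consequence of the theorem. In \cite[Remark 2.1]{HN25} they are an input, justified by the claim that a max-flow is non-negative along every path from $s$ to $t$. That claim can fail. On four vertices, take
\[
c(s,a)=c(b,t)=2,\qquad c(s,b)=c(a,b)=c(a,t)=1.
\]
The unique max-flow has value $3$, and the path $s,b,a,t$ contains the step $f(b,a)=-1$.
\end{remark}

\subsection{Quotient graphs and series-parallel graphs}\label{sec:quotient}

The notions in this subsection are needed only in Section~\ref{sec:measures}. Let $G$ be connected and let $f$ be a max-flow. The relation $R_f$ holds only between adjacent vertices, and it holds in at least one direction along each edge. By Theorem~\ref{thm:main}, the ends of every edge are thus comparable for $\leq_{\mincut}$, and these comparisons generate the order. The \emph{quotient graph} $\vec G$ is obtained by identifying equivalent vertices, deleting the resulting loops and directing the other edges upwards. Reachability in $\vec G$ is then $\leq_{\mincut}$. The same is true of the \emph{Hasse diagram}, which has one edge for each covering relation.

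A directed graph with a source and a sink is \emph{series-parallel} if it can be built from single edges, directed from source to sink, by two operations. The \emph{series composition} of $K_1$ and $K_2$ glues the sink of $K_1$ to the source of $K_2$. Their \emph{parallel composition} glues source to source and sink to sink.

\section{Random tensor networks}\label{sec:rtn}

In this section we extend \eqref{eq:slack} from sets of vertices to labellings by permutations. Throughout, $(G,c,s,t)$ is a connected flow network.

\subsection{Definition}

Fix numbers $r_e>0$, and let $D\to\infty$ through values for which all $D_e=r_eD^{c_e}$ are integers. Put $\mathcal H_x=\bigotimes_{e\ni x}\mathbb C^{D_e}$. For a multi-index $i\in\prod_e\{1,\dots,D_e\}$, let $i_x=(i_e)_{e\ni x}$.

\begin{definition}
Let $g_x\in\mathcal H_x$, for $x\neq s,t$, be tensors whose entries are all independent standard complex Gaussians. The \emph{random tensor network} and its reduced matrix are
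\[
|\psi\rangle\coloneqq\prod_{e\in E}D_e^{-1/2}\sum_i\Bigl(\prod_{x\neq s,t}g_x(i_x)\Bigr)|i_s\rangle\otimes|i_t\rangle,
\qquad \rho\coloneqq\Tr_{\mathcal H_s}|\psi\rangle\langle\psi|.
\]
For $n\geq2$, the \emph{R\'enyi entropy} is $\mathsf H_n\coloneqq\frac1{1-n}\log\bigl(\Tr\rho^n/(\Tr\rho)^n\bigr)$.
\end{definition}

The vector $\psi$ is a non-zero polynomial in the Gaussian entries, so $\Tr\rho>0$ almost surely. In the notation of \cite{HN25}, our $G$ is $G_{A-B}$ and our $\rho$ is $\tilde\rho_B$.

\subsection{The spin model}

For $\alpha\in\mathcal S_n$, let $|\alpha|$ be the least number of transpositions with product $\alpha$. It equals $n$ minus the number of cycles. The \emph{Cayley distance} is the left-invariant metric $d(\alpha,\sigma)=|\alpha^{-1}\sigma|$. Put
\[
\Delta(\alpha,\sigma)\coloneqq d(\alpha,\sigma)+|\alpha|-|\sigma|,
\qquad \alpha\nc\sigma\iff\Delta(\alpha,\sigma)=0.
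\]
By the triangle inequality, $\Delta\geq0$ and $\nc$ is a partial order. We write $\gamma=(1\cdots n)$. The \emph{energy} and the \emph{weight} of a map $\beta:V\to\mathcal S_n$ are
\[
H(\beta)\coloneqq\sum_{e=xy\in E}c_e\,d(\beta_x,\beta_y),
\qquad w(\beta)\coloneqq\prod_{e=xy\in E}r_e^{-d(\beta_x,\beta_y)}.
\]
If $\sigma\in\mathcal S_n$ has cycle lengths $n_1,\dots,n_\ell$, the standard replica formula \cite{Hay16, FLN24} reads
\begin{equation}\label{eq:wick}
\mathbb E\bigl[\Tr\rho^{n_1}\cdots\Tr\rho^{n_\ell}\bigr]=\sum_{\beta:\ \beta_s=\id,\ \beta_t=\sigma}w(\beta)\,D^{-H(\beta)}.
\end{equation}
To check it, expand the left side using multi-indices $i^1,\dots,i^n$ for the copies of $\psi$ and $j^1,\dots,j^n$ for their conjugates. The traces at $s,t$ and Wick's formula at the other vertices give a sum over $\beta$ with the constraints $j^k_x=i^{\beta_x(k)}_x$. On an edge $e=xy$ these constraints have $D_e^{\,n-d(\beta_x,\beta_y)}$ solutions, and the normalization contributes $D_e^{-n}$.

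\subsection{Order morphisms}

\begin{definition}\label{def:ord}
For $\sigma\in\mathcal S_n$, let $\Ord_\sigma$ be the set of maps $\beta:V\to\mathcal S_n$ with $\beta_s=\id$ and $\beta_t=\sigma$ such that $x\leq_{\mincut}y$ implies $\beta_x\nc\beta_y$. Put
\[
m_\sigma\coloneqq\sum_{\beta\in\Ord_\sigma}w(\beta),\qquad m_n\coloneqq m_\gamma.
\]
\end{definition}

In particular, $m_1=1$, and $m_n=|\Ord_\gamma|$ when all $r_e=1$.

\begin{theorem}\label{thm:ground}
Let $G$ be connected and $\sigma\in\mathcal S_n$. Among the maps $\beta$ with $\beta_s=\id$ and $\beta_t=\sigma$, the minimum of $H$ is $|\sigma|\mincut(G)$, and the set of minimizers is $\Ord_\sigma$.
\end{theorem}

\begin{proof}
Let $f$ be a max-flow. For every $\beta:V\to\mathcal S_n$,
\begin{equation}\label{eq:spin}
\frac12\sum_{x,y\in V}\bigl(c(x,y)+f(x,y)\bigr)\,\Delta(\beta_x,\beta_y)=H(\beta)-|f|\,\bigl(|\beta_t|-|\beta_s|\bigr).
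\end{equation}
Indeed, $c(x,y)$ and $d(\beta_x,\beta_y)$ are symmetric in $x,y$, whereas $f(x,y)$ and $|\beta_x|-|\beta_y|$ are skew symmetric, so the mixed products sum to zero. The symmetric parts give $H(\beta)$. The skew parts give $\sum_x|\beta_x|\sum_yf(x,y)$, which is $|f|(|\beta_s|-|\beta_t|)$ by \eqref{eq:conservation}.

Both factors on the left of \eqref{eq:spin} are non-negative. Under the boundary conditions we therefore have $H(\beta)\geq|\sigma|\,|f|$, with equality exactly when $x\,R_f\,y$ implies $\beta_x\nc\beta_y$. By Theorem~\ref{thm:main} and the transitivity of $\nc$, the bound is $|\sigma|\mincut(G)$ and the condition is $\beta\in\Ord_\sigma$. The map equal to $\id$ on a min-cut and to $\sigma$ elsewhere attains the bound.
\end{proof}

\begin{remark}
For $n=2$ and $S=\{x:\beta_x=\id\}$, the identity \eqref{eq:spin} is \eqref{eq:slack}. Avoiding paths also removes a difficulty with general capacities. The proof of \cite[Theorem 3.2]{HN25} represents a max-flow by edge-disjoint paths, which is not always possible: in the network of Remark~\ref{rem:example}, such paths carry at most $2$ of the $3$ units.
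\end{remark}

\subsection{The asymptotic entanglement entropy}

To pass from moments to typical values we use the following standard factorization.

\begin{lemma}\label{lem:mult}
If $\sigma$ has cycle lengths $n_1,\dots,n_\ell$, then $m_\sigma=m_{n_1}\cdots m_{n_\ell}$.
\end{lemma}

\begin{proof}
Since $t$ is a greatest element, every value $\alpha$ of a map in $\Ord_\sigma$ satisfies $\alpha\nc\sigma$. Thus $\sigma$ is obtained from $\alpha$ by multiplying by $|\sigma|-|\alpha|$ transpositions. A transposition either splits one cycle or merges two, so here each must merge. Hence $\alpha$ preserves each orbit of $\sigma$. For permutations preserving these orbits, $d$ and $\Delta$ are the sums of their values on the orbits. So the order $\nc$, the set $\Ord_\sigma$ and the weight $w$ all factor over the orbits.
\end{proof}

\begin{corollary}\label{cor:entropy}
Let $G$ be connected. For each integer $n\geq1$ there is $\varepsilon>0$ such that $X_n\coloneqq D^{(n-1)\mincut(G)}\Tr\rho^n$ satisfies
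\[
\mathbb EX_n=m_n+O(D^{-\varepsilon}),\qquad \mathbb E(X_n-m_n)^2=O(D^{-\varepsilon}).
\]
For each integer $n\geq2$,
\[
\lim_{D\to\infty}\mathbb E\,\Bigl|\mathsf H_n-\mincut(G)\log D+\frac{\log m_n}{n-1}\Bigr|=0.
\]
\end{corollary}

\begin{proof}
The sum in \eqref{eq:wick} is finite, so by Theorem~\ref{thm:ground} it equals $D^{-|\sigma|\mincut(G)}(m_\sigma+O(D^{-\varepsilon}))$ for some $\varepsilon>0$, with $m_\sigma>0$. Taking $\sigma=\gamma$ gives the mean. Taking $\sigma\in\mathcal S_{2n}$ with two cycles of length $n$ gives $\mathbb EX_n^2=m_n^2+O(D^{-\varepsilon})$ by Lemma~\ref{lem:mult}, and hence the second estimate. Now
\[
\mathsf H_n=\mincut(G)\log D-\frac{\log X_n-n\log X_1}{n-1}.
\]
Choose $\varepsilon$ valid for both $1$ and $n$. By Chebyshev's inequality, $|X_n-m_n|$ and $|X_1-1|$ are at most $D^{-\varepsilon/4}$ outside an event of probability $O(D^{-\varepsilon/2})$. This event contributes $o(1)$ to the expectation, because $0\leq\mathsf H_n\leq\log\dim\mathcal H_t=O(\log D)$.
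\end{proof}

\section{Graph-dependent measures}\label{sec:measures}

It remains to compute $m_n$ in the series-parallel case. The notation from free probability is explained in Appendix~\ref{app:free}.

\subsection{Definition}

\begin{definition}[{\cite[Definition 4.1]{HN25}}]
Let $K$ be a series-parallel graph with edge weights $r_e>0$. The pair $(\mu_K,r_K)$ is $(\delta_1,r_e)$ if $K$ is a single edge $e$. If $K$ is composed of $K_1$ and $K_2$, with pairs $(\mu_1,r_1)$ and $(\mu_2,r_2)$, it is defined as follows.
\begin{itemize}
\item For a parallel composition, $r_K=r_1r_2$, and $\mu_K$ is the law of the product of two independent random variables with laws $\mu_1$ and $\mu_2$.
\item For a series composition with $u\coloneqq r_2/r_1\geq1$,
\[
r_K=r_1,\qquad \mu_K=\mu_1\boxtimes\hat\pi_u\boxtimes(u^{-1}\odot\mu_2)^{\boxplus u}.
\]
If $r_2<r_1$, exchange the indices $1$ and $2$ in this rule.
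\end{itemize}
\end{definition}

Each $\mu_K$ is a compactly supported probability measure on $[0,\infty)$ with mean $1$.

\subsection{Relation to random tensor networks}

Definition~\ref{def:ord} and Lemma~\ref{lem:mult} use only the weights $r_e$ and an order in which $s$ is least and $t$ is greatest. They therefore apply to a series-parallel graph $K$ ordered by reachability. We denote the resulting sums by $m_\sigma(K)$ and $m_n(K)$.

\begin{theorem}\label{thm:measure}
For every weighted series-parallel graph $K$ and every $n\geq1$,
\begin{equation}\label{eq:moments}
\int\lambda^n\,d\mu_K(\lambda)=r_K^{\,n-1}m_n(K).
\end{equation}
Consequently, the following hold for a connected flow network $G$.
\begin{enumerate}
\item If $\vec G$ is series-parallel, with the weights inherited from $G$, and $N=r_{\vec G}D^{\mincut(G)}$, then $N^{-1}\mathbb E\Tr[(N\rho)^n]$ converges to the $n$-th moment of $\mu_{\vec G}$.
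\item If the Hasse diagram $K$ of $\leq_{\mincut}$ is series-parallel and is given unit weights, then $|\Ord_\gamma|$ is the $n$-th moment of $\mu_K$.
\end{enumerate}
\end{theorem}

\begin{proof}
We prove \eqref{eq:moments} by induction. For a single edge, $m_n=r_e^{1-n}$ and both sides are $1$. Under parallel composition, both sides multiply.

Let $K$ be the series composition of $K_1$ and $K_2$, and fix the value $\alpha\nc\gamma$ of a morphism at the glued vertex. The part $K_1$ contributes $m_\alpha(K_1)$. By adding three values of $\Delta$, we see that
\[
\alpha\nc p\nc q\nc\gamma\iff d(\alpha,p)+d(p,q)+d(q,\gamma)=d(\alpha,\gamma).
\]
Since $d$ is left-invariant, this is equivalent to $\id\nc\alpha^{-1}p\nc\alpha^{-1}q\nc\alpha^{-1}\gamma$. Left multiplication also preserves weights, so $K_2$ contributes $m_{\alpha^{-1}\gamma}(K_2)$. Hence
\[
m_n(K)=\sum_{\alpha\nc\gamma}m_\alpha(K_1)\,m_{\alpha^{-1}\gamma}(K_2).
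\]
Let $\mathcal F_K$ be the Fourier transform of the sequence $(m_n(K))_{n\geq1}$. By Lemma~\ref{lem:mult} and Theorem~\ref{thm:fourier}, $\mathcal F_K=\mathcal F_{K_1}\mathcal F_{K_2}$. By \eqref{eq:scaling} and \eqref{eq:S}, the validity of \eqref{eq:moments} for all $n$ is equivalent to $\mathcal F_K(z)=S_{\mu_K}(z/r_K)/(1+z/r_K)$. If $r_1\leq r_2$, the induction hypothesis and \eqref{eq:S}--\eqref{eq:examples} give
\[
\mathcal F_K(z)=\frac{S_{\mu_1}(z/r_1)}{1+z/r_1}\cdot\frac{S_{\mu_2}(z/r_2)}{1+z/r_2}=\frac{S_{\mu_K}(z/r_1)}{1+z/r_1},
\]
as required. The case $r_2<r_1$ is symmetric.

Finally, an order morphism is constant on each equivalence class of vertices, so edges inside a class contribute the factor $1$ to its weight. By Section~\ref{sec:quotient}, we have $m_n=m_n(\vec G)$ in case (1) and $|\Ord_\gamma|=m_n(K)$ in case (2). The two statements now follow from \eqref{eq:moments} and Corollary~\ref{cor:entropy}.
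\end{proof}

\appendix
\section{Free probability}\label{app:free}

Let $a=(a_n)_{n\geq1}$ be a sequence with $a_1=1$. For a permutation $\alpha$ with cycle lengths $n_1,\dots,n_\ell$, put $a_\alpha=a_{n_1}\cdots a_{n_\ell}$. The \emph{Fourier transform} of $a$ is the formal power series $\mathcal F_a(z)=A^{\langle-1\rangle}(z)/z$, where $A^{\langle-1\rangle}$ is the compositional inverse of $A(z)=\sum_na_nz^n$. It follows from the definition that, for $u>0$,
\begin{equation}\label{eq:scaling}
b_n=u^{1-n}a_n\ \text{ for all }n\quad\iff\quad\mathcal F_b(z)=\mathcal F_a(z/u).
\end{equation}
The permutations $\alpha\nc\gamma$ correspond to the non-crossing partitions of $\{1,\dots,n\}$, and $\alpha^{-1}\gamma$ corresponds to the Kreweras complement \cite{Bia97}. In this language, the theorem of Nica and Speicher reads as follows.

\begin{theorem}[{\cite{NS97}; \cite[Lecture 18]{NS06}}]\label{thm:fourier}
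If $a_1=b_1=1$ and $h_n=\sum_{\alpha\nc\gamma}a_\alpha b_{\alpha^{-1}\gamma}$ for all $n\geq1$, then $\mathcal F_h=\mathcal F_a\mathcal F_b$.
\end{theorem}

Let $\mu$ and $\nu$ be compactly supported probability measures on $[0,\infty)$ with mean $1$. Write $\varphi(\mu)$ and $\kappa(\mu)$ for the sequences of moments and of free cumulants. The $S$-transform and the free multiplicative convolution $\boxtimes$ satisfy \cite[Lecture 18]{NS06}
\begin{equation}\label{eq:S}
S_\mu(z)=\mathcal F_{\kappa(\mu)}(z)=(1+z)\,\mathcal F_{\varphi(\mu)}(z),\qquad S_{\mu\boxtimes\nu}=S_\mu S_\nu.
\end{equation}
For $u\geq1$, let $u^{-1}\odot\mu$ be the image of $\mu$ under $\lambda\mapsto\lambda/u$. The free convolution power $(u^{-1}\odot\mu)^{\boxplus u}$ is the compactly supported probability measure on $[0,\infty)$ with free cumulants $u^{1-n}\kappa_n(\mu)$. The Marchenko--Pastur law of parameter $u$, rescaled to have mean $1$, is denoted by $\hat\pi_u$ and has free cumulants $u^{1-n}$ \cite[Lectures 12 and 14]{NS06}. By \eqref{eq:scaling},
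\begin{equation}\label{eq:examples}
S_{(u^{-1}\odot\mu)^{\boxplus u}}(z)=S_\mu(z/u),\qquad S_{\hat\pi_u}(z)=\frac1{1+z/u}.
\end{equation}

\end{document}
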